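# Universally Optimal Top-ups of the Privacy Budget for Counts and Randomization Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Those who release statistical results under differential privacy often cannot tell in advance how much privacy budget an analysis needs. They can start with a small budget and top it up when the result is inconclusive. For a fixed budget, geometric noise is known to be the best way to release a count, for every prior and every monotone loss. In this article, we prove the corresponding theorem for budgets that depend on the data. Every protocol that spends its budget gradually to reach an ordered report is dominated by one that applies thresholds to a single process, geometric noise reduction. The domination is exact, and it holds at all intermediate budgets at once. It yields Bayes-optimal decisions with abstention under any cost of privacy, and uniformly most powerful sequential tests. We then treat randomization tests with arbitrary designs and outcomes. We identify optimal protocols for recovering the confidential decision, and we determine up to absolute constants the smallest error probability compatible with a given rate of spending. The answer is an iterated logarithm law in the fragility index of the experiment.

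## 1 Introduction

The privacy budget needed to report the result of a randomized experiment depends on that result. When the evidence is overwhelming, a very noisy release conveys the right conclusion. When the evidence is borderline, the noise must be small. The data holder cannot inspect the confidential outcomes to choose between these cases, because the choice would itself disclose information.

Sun and Reiter (2025) address this difficulty for the Fisher randomization test (FRT) with binary outcomes. They release counts with geometric noise and compute the posterior probability that the confidential test rejects. If this probability is inconclusive, the analyst abstains and pays for a second, independent release. They bound the additional budget required and the probability of a wrong decision. Their work raises a basic question: among all ways of spending a budget in stages, which is best? The same question underlies accuracy-first privacy, in which noise is lowered until a result is accurate enough to publish (Ligett et al., 2017; Whitehouse et al., 2022; Rogers et al., 2023).

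For a single count and a fixed budget, the answer is known. Post-processed geometric noise is optimal for Bayesian users with monotone losses (Ghosh et al., 2012), for minimax users (Gupte and Sundararajan, 2010), and for supermodular decision problems (Schmutte and Yoder, 2022). It also gives uniformly most powerful tests (Awan and Slavković, 2018). For growing budgets, the closest results are those of Gupte and Sundararajan (2010) and Koufogiannis et al. (2016). They couple releases so that each has the optimal marginal distribution and the whole sequence costs only as much as its last term. This coupling is called noise reduction.

To our knowledge, these results have not been extended to protocols whose spending depends on the data. They cannot simply be applied one stage at a time. Geometric noise does not simulate every private mechanism, and improving the first stage of a protocol changes which datasets reach the second.

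We prove that noise reduction is nevertheless exactly optimal (Theorem 3.2). The comparison class allows arbitrary mechanisms at each stage, arbitrary dependence between stages, and adaptively chosen top-ups. With a constant budget, the theorem recovers the four optimality results above. With a growing budget, it plays a role like that of the theorem of Wald and Wolfowitz (1948) in sequential analysis, with privacy in place of sample size.

We then turn to the FRT, whose data are not a single count. For recovering the confidential decision, we show that the quantity to privatize is the number of outcomes that must change to reverse it (Theorem 4.1). We characterize the attainable rates of spending by an integral test (Theorem 4.2). For fair-coin assignment, we also obtain an exact maximin sequential test of the sharp null (Theorem 4.4).

The article proceeds as follows. Section 2 gives background. Section 3 states the optimality theorem and its consequences. Section 4 develops decision rules for the FRT, and Section 5 illustrates them. Section 6 discusses limitations. All proofs appear in the supplemental material.

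## 2 Background

Section 2.1 describes the FRT and the fragility index. Section 2.2 describes differential privacy and noise reduction.

### 2.1 Randomization Tests and the Fragility Index

Unit $i=1,\dots,n$ has potential outcomes $Y_i(1),Y_i(0)$, assignment $Z_i\in\{0,1\}$, and observed outcome $Y_i^{\rm obs}=Y_i(Z_i)$. The sharp null states that $Y_i(1)=Y_i(0)$ for all $i$. Under it, the design determines the distribution of any test statistic, and hence a $p$-value (Fisher, 1935).

We treat the assignments as public. A dataset $D$ is a vector of observed outcomes, and two datasets are neighbors if they differ in one outcome. Let $S$ be the set of datasets on which the confidential test rejects. We assume that $S$ and its complement $S^c$ are nonempty.

The *fragility index* $d(D)\ge1$ is the smallest number of outcomes that must change to reverse the confidential decision. It is a version of the index used to appraise clinical trials (Walsh et al., 2014). Its signed form is

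$$
\Delta(D)=\begin{cases} d(D), & D\in S,\\ 1-d(D), & D\notin S.\end{cases}
$$

The integer $\Delta$ changes by at most one between neighbors, and $D\in S$ exactly when $\Delta(D)\ge1$. We call $D$ *borderline* if $\Delta(D)=0$. Adding noise to such distances is an established idea in privacy (Dwork and Lei, 2009).

### 2.2 Differential Privacy and Noise Reduction

A release is $t$-differentially private ($t$-DP) if the probability of every event changes by a factor of at most $e^t$ between neighbors (Dwork et al., 2006). For a count $x$, neighboring values differ by one. Let $\mathrm{Geom}(t)$ be the distribution on $\mathbb Z$ with mass proportional to $e^{-t|y|}$.

Given finitely many budgets, *geometric noise reduction* generates a noisy count $\tilde x_t$ for each of them. At the largest budget $t$, it adds $\mathrm{Geom}(t)$ noise to $x$. For consecutive budgets $s<t$, it independently sets

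$$
\tilde x_s=\begin{cases}\tilde x_t & \text{with probability } (\cosh s-1)/(\cosh t-1),\\ \tilde x_t+\text{a fresh }\mathrm{Geom}(s)\text{ variable} & \text{otherwise.}\end{cases}
$$

The data holder reveals these values in order of increasing budget.

The characteristic function of $\mathrm{Geom}(t)$ is $(\cosh t-1)/(\cosh t-\cos\omega)$. Multiplying characteristic functions shows that $\tilde x_t-x\sim\mathrm{Geom}(t)$ for every $t$. Given $\tilde x_t$, the distribution of the earlier values does not depend on $x$. Therefore the entire history through budget $t$ is $t$-DP.

To break ties, we use $W_t=\tilde x_t+U$, where $U$ is one independent uniform variable on $(-1/2,1/2)$. The noise $W_t-x$ has the Tulap distribution of Awan and Slavković (2018).

## 3 Universal Optimality of Noise Reduction

In this section, the confidential quantity is a count $x\in\{0,\dots,n\}$. Section 3.1 defines the protocols being compared. Section 3.2 states the main theorem, and Section 3.3 derives its consequences.

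### 3.1 Gradually Private Protocols

A protocol produces a random report $A\in\{0,\dots,m\}$. For $c=1,\dots,m$, *cut* $c$ is the question of whether $A\ge c$. A public schedule assigns each cut a budget $\epsilon_c>0$ by which it must be answered. The schedule is arbitrary and need not be monotone in $c$.

**Definition 3.1.** A protocol is *gradually private* if, for every $t$, the vector $(\mathbf 1\{A\ge c\}:\epsilon_c\le t)$ is $t$-DP.

Thus, at budget $t$, the user learns an interval containing the final report. Three examples show the scope of the definition.

*Fixed budget.* If every $\epsilon_c$ equals $\epsilon$, the definition is ordinary $\epsilon$-DP.

*Relative accuracy.* Let $A$ estimate $x$, and set $\epsilon_c=\kappa/c$. The protocol spends until it can publish an estimate $a\ge 1$ at total cost $\kappa/a$, and it reports zero if this never happens. Large counts tolerate more noise and are therefore cheaper. This is the type of task studied by Rogers et al. (2023).

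*Decisions with abstention.* Fix budgets $t_1<\dots<t_J$. At stage $j$, the protocol rejects, accepts, or continues. It abstains if it is undecided after stage $J$. Order the reports as

$$
\text{accept at }t_1<\dots<\text{accept at }t_J<\text{abstain}<\text{reject at }t_J<\dots<\text{reject at }t_1. \tag{1}
$$

Assign budget $t_j$ to the cut just above "accept at $t_j$" and to the cut just below "reject at $t_j$". Definition 3.1 then says that the status of the protocol after stage $j$ is $t_j$-DP. We call such a protocol a *decision protocol* and write $T$ for the budget at which it stops.

Any procedure that composes private releases with adaptively chosen budgets gives a decision protocol. The reason is that the part of its transcript with cumulative cost at most $t$ is $t$-DP (Rogers et al., 2016). We round its spending up to a grid, which can be arbitrarily fine, and count any run without a decision by $t_J$ as an abstention. In particular, the class contains the procedure of Sun and Reiter (2025).

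### 3.2 Threshold Protocols and the Main Theorem

A *threshold protocol* has parameters $u_1,\dots,u_m\in[-\infty,\infty]$. It maintains an interval $[i,k)$ of possible reports, initially $[0,m+1)$. It visits the cuts in order of increasing budget, with a fixed order for ties. At a cut $c$ with $i<c<k$, it keeps $[c,k)$ if $W_{\epsilon_c}>u_c$ and keeps $[i,c)$ otherwise. It skips all other cuts.

Threshold protocols are gradually private by Section 2.2. For the reports in (1), a threshold protocol reduces the noise until the noisy count leaves a prescribed interval.

For distributions on $\{0,\dots,n\}$, write $\nu\preceq\pi$ for the likelihood ratio order: $\nu(y)\pi(z)\le\nu(z)\pi(y)$ whenever $z<y$. Write $\Pr_\nu$ for probability when $x\sim\nu$.

**Theorem 3.2.** *Fix any schedule and any distributions $\pi_1\preceq\dots\preceq\pi_m$. For every gradually private protocol $A$, there is a threshold protocol $A^*$ with the same schedule such that, for every cut $c$,*

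$$
\begin{aligned}
\Pr\nolimits_\nu(A^*\ge c)&\ge\Pr\nolimits_\nu(A\ge c) &&\text{for all }\nu\succeq\pi_c,\\
\Pr\nolimits_\nu(A^*\ge c)&\le\Pr\nolimits_\nu(A\ge c) &&\text{for all }\nu\preceq\pi_c .
\end{aligned}\tag{2}
$$

*Up to null events, $A^*$ is determined by the $m$ probabilities $\Pr_{\pi_c}(A\ge c)$.*

The distribution $\pi_c$ marks where the two protocols agree on cut $c$. Above it, $A^*$ answers yes at least as often as $A$. Below it, $A^*$ answers no at least as often. This form of comparison is due to Lehmann (1988), and Schmutte and Yoder (2022) use it for a fixed budget.

The difficulty is that the likelihood of reaching a late stage combines terms that decay at several different rates. The usual argument shows that two rejection probabilities cross once, but sums of functions that cross zero once need not do so. Our proof replaces single crossing with a linear inequality. This inequality survives splitting an interval, increasing the budget, and moving the reference distribution.

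### 3.3 Consequences for Estimation and Testing

Taking the $\pi_c$ to be point masses gives domination at every value of the count.

**Corollary 3.3.** *Let the ideal report $a(x)$ be nondecreasing in $x$. For every gradually private $A$, there is a threshold protocol $A^*$ with*

$$
\mathbb E_xL(x,A^*)\le\mathbb E_xL(x,A)
$$

*for every $x$ and every loss $L(x,\cdot)$ that is nonincreasing up to $a(x)$ and nondecreasing from $a(x)$ on.*

The same noise process therefore serves all Bayesian and minimax users with such losses, under every schedule.

Taking every $\pi_c$ equal to the prior allows us to charge for the budget.

**Corollary 3.4.** *Let $\pi$ be any prior. For every gradually private $A$, there is a threshold protocol whose report has the same distribution under $\pi$, and whose Bayes risk is no larger for every loss such that $L(x,c)-L(x,c-1)$ is nonincreasing in $x$ for each $c$.*

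Suppose that the confidential decision rejects for large $x$. Charge $\lambda_0\ge0$ for a wrong rejection, $\lambda_1\ge0$ for a wrong acceptance, and $\lambda_u$ for abstention, as Sun and Reiter (2025) do. Add any function of $T$. With the order (1), this loss satisfies the condition of Corollary 3.4.

The best decision protocol is then an optimal stopping rule for $(\tilde x_{t_j})$. This sequence is a Markov chain under the prior, so backward induction finds the rule. The posterior at stage $j$ is proportional to $\pi(x)\exp(-t_j|x-\tilde x_{t_j}|)$ and uses only the latest release.

The third consequence concerns a population parameter.

**Corollary 3.5.** *Let $x\sim P_\theta$, where $P_\theta\preceq P_{\theta'}$ for $\theta<\theta'$. Consider all decision protocols with a prescribed distribution of the report (1) at $\theta_0$. One threshold protocol in this class maximizes the probability of rejecting by $t_j$, and minimizes the probability of accepting by $t_j$, for all $j$ and all $\theta>\theta_0$. It does the reverse for all $\theta<\theta_0$.*

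The prescribed distribution acts as an error spending function in the sense of Lan and DeMets (1983), indexed by privacy budget.

**Remark 3.6.** Some restriction on the loss is necessary, even with one stage. Take $n=2$, budget $\log2$, and prior $(1/4,1/2,1/4)$. The user either guesses $x$, with loss 1 if wrong, or abstains with loss $1/2$. With geometric noise, the Bayes rule guesses 1 when $\tilde x=1$ and otherwise abstains. Its risk is $11/24$. Another $(\log 2)$-DP mechanism guesses 1 with probabilities $(1/3,2/3,1/3)$ at $x=0,1,2$ and otherwise abstains. Its risk is $10/24$.

## 4 Decision Making for Randomization Tests

Sections 4.1 and 4.2 concern recovery of the confidential decision. They hold for any design, outcome type, and test statistic. Section 4.3 concerns Type I error under the sharp null. Throughout, competing decision protocols may use the whole dataset, with privacy defined by the neighbors of Section 2.1.

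### 4.1 Optimal Recovery of the Confidential Decision

Call a rejection or acceptance *correct* if it agrees with the confidential test, and *wrong* otherwise. A *fragility protocol* is a threshold protocol for (1) that is applied to $\Delta(D)$.

**Theorem 4.1.**

*(a) Suppose that a decision protocol has the same report distribution at all borderline datasets. Then the fragility protocol with that borderline distribution dominates it. At every dataset and for every $j$, it is at least as likely to be correct by $t_j$ and at most as likely to be wrong by $t_j$.*

*(b) Let $\delta_1,\dots,\delta_J>0$ have sum at most $1/2$. Let $\mathcal C$ be the class of all decision protocols whose probability of a wrong decision at stage $j$ is at most $\delta_j$, for every dataset and every $j$. There is a fragility protocol $A^*\in\mathcal C$ such that, for all $A\in\mathcal C$, all $D$, and all $j$,*

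$$
\Pr\nolimits_D(A^*\text{ decides by }t_j)\ \ge\ \Pr\nolimits_D(A\text{ decides correctly by }t_j).
$$

For one stage without abstention, part (a) is the pure privacy case of a result of D'Oliveira et al. (2021). Part (b) places no symmetry condition on the competitor. It implies that, at any dataset, no protocol in $\mathcal C$ improves on the probability of a correct decision by any budget by more than $\sum_j\delta_j$.

For binary outcomes in a completely randomized experiment, $\Delta$ can be computed by breadth-first search over the possible $2\times2$ tables.

### 4.2 The Budget Needed for a Reliable Decision

If the fragility index were known to be about $d$, a budget of about $\log(1/\delta)/d$ would give error probability $\delta$. We now find the cost of not knowing it.

Let $\bar d$ be the largest fragility index of any dataset. Let $\varphi(d)\ge1$ be nondecreasing, with $\varphi(d)/\sqrt d$ nonincreasing. A protocol *meets the rate* $\varphi$ if, at every dataset $D$, it rejects or accepts by budget $\varphi(d(D))/d(D)$ with probability at least $1/2$.

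Let $\delta^*(\varphi)$ be the infimum of the worst-case probability of a wrong decision, over all grids of budgets and all decision protocols meeting this rate. Define

$$
I(\varphi)=\sum_{d=1}^{\bar d}\min\Big\{1,\frac{\varphi(d)}{d}\Big\}\,e^{-\varphi(d)} .
$$

**Theorem 4.2.** *For every confidential test and every such $\varphi$,*

$$
\frac{I(\varphi)}{68+11\,I(\varphi)}\ \le\ \delta^*(\varphi)\ \le\ e\,I(\varphi).
$$

*A fragility protocol that never abstains achieves the upper bound.*

The lower bound uses only the privacy of the final report at its realized cost. It therefore also holds for the larger class of ex-post private mechanisms of Ligett et al. (2017).

**Corollary 4.3.**

*(a) Let $\delta\le1/22$, $\bar d\ge3$, and $\Lambda=\log(\delta^{-1}\log\bar d)$. Suppose that $\bar d\ge4\Lambda^2$. The infimum of the constants $\varphi\ge1$ with $\delta^*(\varphi)\le\delta$ lies between $\Lambda+\log\Lambda-8$ and $\Lambda+\log\Lambda+4$.*

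*(b) For $p\ge0$ and $C\ge2+2p$, let*

$$
\varphi(d)=C+\log\log(d+16)+p\log\log\log(d+16).
$$

*If $p>2$, then $\delta^*(\varphi)\to0$ as $C\to\infty$, uniformly in $\bar d$. If $p\le2$, then $\liminf_{\bar d\to\infty}\delta^*(\varphi)\ge1/11$ for every $C$.*

Thus adapting to an unknown fragility costs an additional $(\log\log d)/d$, with leading constant one. Farrell (1964) found an analogous cost for sample sizes in sequential testing. In particular, a rule that spends a fixed multiple of $1/d$ cannot keep a small error probability as $\bar d$ grows.

### 4.3 Frequentist Tests of the Sharp Null

Suppose that the outcomes are binary and the assignments are independent fair coin flips. Let $x=\#\{i:Y_i^{\rm obs}=Z_i\}$. Changing one outcome changes $x$ by one. Under the sharp null, $x\sim\mathrm{Binomial}(n,1/2)$ whatever the outcomes are, so calibration costs no privacy.

For alternatives, let the units be independent, with $\Pr\{Y_i(1)=1\}=p_1$ and $\Pr\{Y_i(0)=1\}=p_0$.

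**Theorem 4.4.** *Suppose that a decision protocol $A$ rejects by $t_j$ with probability at most $\alpha_j$, for every $j$ and all potential outcomes satisfying the sharp null. There is a threshold protocol $A^*$ applied to $x$ with the same guarantee such that, for every $j$ and every $\tau\in(0,1]$,*

$$
\inf_{p_1-p_0=\tau}\Pr(A^*\text{ rejects by }t_j)\ \ge\ \inf_{p_1-p_0=\tau}\Pr(A\text{ rejects by }t_j).
$$

The result is exact for every sample size. The protocol $A^*$ does not depend on the effect size $\tau$.

## 5 Illustration with the ADAPTABLE Trial

Sun and Reiter (2025) analyze the ADAPTABLE trial (Jones et al., 2021). It recorded 569 events among 7536 patients on the higher aspirin dose and 590 among 7540 on the lower dose. The one-sided FRT does not reject at level $0.05$. A normal approximation gives a fragility index of about 74, which we use below.

Take eight budgets $t_j=2^{j-7}$ and set $u_j=\lceil(\log80)/t_j\rceil$. Apply noise reduction to $\Delta$. Reject when $W_{t_j}>u_j$, and accept when $W_{t_j}<1-u_j$.

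At budget $t$, the noise exceeds an integer $u\ge0$ with probability $e^{-tu}/2$. Hence each stage errs with probability at most $1/160$, and the total error probability is at most $0.05$ at every possible table.

For this trial, the protocol decides by budget $1/16$ with probability at least $0.58$. It decides by budget $1/8$ with probability at least $0.99$. For comparison, even a protocol designed for $d=74$ needs a budget of at least $(\log10)/74\approx0.031$ to be correct half the time under the same error guarantee.

## 6 Discussion

The universal optimality of geometric noise persists when the budget is spent adaptively. For the problems of Section 3, a data holder loses nothing by generating one noise reduction process and choosing only thresholds. For a randomization test, the same process can be applied to the fragility index.

The results have several limits. Optimality for every prior is proved only for a single count. For general data, we prove the statements of Section 4, and Brenner and Nissim (2014) show that universal optimality already fails for two counts at a fixed budget. Theorem 4.4 uses fair-coin assignment and does not cover complete randomization. The order (1) gives no credit for the budget saved by abandoning an analysis early.

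Two further questions remain. Theorem 4.2 shows that ex-post mechanisms can improve the error probability by at most a constant factor at a given rate, but we have not identified the exact optimum in that class. Also, the fragility index may be hard to compute for general outcomes and test statistics. It would be useful to know how much budget a tractable substitute must waste.

## References

Awan, J. and Slavković, A. (2018). Differentially private uniformly most powerful tests for binomial data. *Advances in Neural Information Processing Systems* 31.

Brenner, H. and Nissim, K. (2014). Impossibility of differentially private universally optimal mechanisms. *SIAM Journal on Computing* 43, 1513–1540.

D'Oliveira, R. G. L., Médard, M. and Sadeghi, P. (2021). Differential privacy for binary functions via randomized graph colorings. *IEEE International Symposium on Information Theory*.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *ACM Symposium on Theory of Computing*, 371–380.

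Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*, 265–284.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35, 36–72.

Fisher, R. A. (1935). *The Design of Experiments*. Oliver and Boyd.

Ghosh, A., Roughgarden, T. and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing* 41, 1673–1693.

Gupte, M. and Sundararajan, M. (2010). Universally optimal privacy mechanisms for minimax agents. *ACM Symposium on Principles of Database Systems*, 135–146.

Jones, W. S. et al. (2021). Comparative effectiveness of aspirin dosing in cardiovascular disease. *New England Journal of Medicine* 384, 1981–1990.

Koufogiannis, F., Han, S. and Pappas, G. J. (2016). Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality* 7(2).

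Lan, K. K. G. and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. *Biometrika* 70, 659–663.

Lehmann, E. L. (1988). Comparing location experiments. *Annals of Statistics* 16, 521–533.

Ligett, K., Neel, S., Roth, A., Waggoner, B. and Wu, Z. S. (2017). Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. *Advances in Neural Information Processing Systems* 30.

Rogers, R., Roth, A., Ullman, J. and Vadhan, S. (2016). Privacy odometers and filters: Pay-as-you-go composition. *Advances in Neural Information Processing Systems* 29.

Rogers, R., Samorodnitsky, G., Wu, Z. S. and Ramdas, A. (2023). Adaptive privacy composition for accuracy-first mechanisms. *Advances in Neural Information Processing Systems* 36.

Schmutte, I. M. and Yoder, N. (2022). Information design for differential privacy. arXiv:2202.05452.

Sun, Q. and Reiter, J. P. (2025). Differentially private tests of Fisher's sharp null hypothesis for binary outcomes. arXiv:2511.20884.

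Wald, A. and Wolfowitz, J. (1948). Optimum character of the sequential probability ratio test. *Annals of Mathematical Statistics* 19, 326–339.

Walsh, M. et al. (2014). The statistical significance of randomized controlled trial results is frequently fragile: A case for a Fragility Index. *Journal of Clinical Epidemiology* 67, 622–628.

Whitehouse, J., Ramdas, A., Wu, Z. S. and Rogers, R. (2022). Brownian noise reduction: Maximizing privacy subject to accuracy constraints. *Advances in Neural Information Processing Systems* 35.

---

# Supplemental Material

Section S.1 develops the inequality behind Theorem 3.2. Section S.2 proves the results of the main text in order.

## S.1 A Linear Substitute for Single Crossing

Fix $\rho>1$, a nonnegative measure $\pi$ on $\{0,\dots,n\}$, and a real function $h$ on this set. Write $\langle\pi,h\rangle=\sum_z\pi(z)h(z)$, and define

$$
\nabla^+h(x)=h(x+1)-\rho h(x),\qquad \nabla^-h(x)=\rho h(x+1)-h(x),
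$$

$$
P(x)=\sum_{z\le x}\pi(z)\rho^{z-x},\qquad Q(x)=\sum_{z>x}\pi(z)\rho^{x+1-z},\qquad N(x)=-\sum_{z\le x}\pi(z)h(z).
$$

For $0\le x<n$, set

$$
\begin{aligned}
\mathcal L_{\pi,\rho}h(x)&=Q(x)\nabla^+h(x)+P(x)\nabla^-h(x)-(\rho^2-1)\sum_{z\le x}\pi(z)h(z),\\
\mathcal R_{\pi,\rho}h(x)&=Q(x)\nabla^+h(x)+P(x)\nabla^-h(x)+(\rho^2-1)\sum_{z>x}\pi(z)h(z).
\end{aligned}\tag{S.1}
$$

Both expressions are linear in $h$ and in $\pi$. They coincide when $\langle\pi,h\rangle=0$.

We use *reflection* to mean replacing $h(z)$ by $-h(n-z)$, $\pi(z)$ by $\pi(n-z)$, and $x$ by $n-1-x$. Reflection exchanges $\nabla^+$ with $\nabla^-$, $P$ with $Q$, and $\mathcal L$ with $\mathcal R$. It reverses the order $\preceq$.

For $0\le x\le n$, let $\ell(x)=P(x)h(x)+N(x)$. Since $P(x+1)=P(x)/\rho+\pi(x+1)$, we have

$$
\ell(0)=0,\qquad \ell(x+1)-\ell(x)=\rho^{-1}P(x)\nabla^+h(x). \tag{S.2}
$$

Since $\nabla^-h=\rho\nabla^+h+(\rho^2-1)h$, we also have

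$$
\mathcal L_{\pi,\rho}h(x)=\{Q(x)+\rho P(x)\}\nabla^+h(x)+(\rho^2-1)\ell(x). \tag{S.3}
$$

These identities and their reflections give

$$
\begin{aligned}
\nabla^+h(z)\ge0\text{ for all }z\le x\ &\Longrightarrow\ \mathcal L_{\pi,\rho}h(x)\ge0,\\
\nabla^-h(z)\ge0\text{ for all }z\ge x\ &\Longrightarrow\ \mathcal R_{\pi,\rho}h(x)\ge0 .
\end{aligned}\tag{S.4}
$$

We call $h$ *balanced for* $(\pi,\rho)$ if $\langle\pi,h\rangle=0$ and $\mathcal L_{\pi,\rho}h(x)\ge0$ for all $0\le x<n$. Reflection preserves this property.

**Lemma S.1.** *Let $\pi$ and $\nu$ be strictly positive, let $h$ be balanced for $(\pi,\rho)$, and let $\rho'\ge\rho$.*

*(i) If $\nu\preceq\pi$, then $\langle\nu,h\rangle\le0$ and $\mathcal L_{\nu,\rho'}h\ge0$.*

*(ii) If $\nu\succeq\pi$, then $\langle\nu,h\rangle\ge0$ and $\mathcal R_{\nu,\rho'}h\ge0$.*

*Proof.* By reflection, it suffices to prove (i). We first establish sign properties, then increase $\rho$, and finally change the measure.

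*Step 1: signs.* Suppose that $\ell(x)\ge0$. The right side of (S.3) stays nonnegative if $Q(x)$ is replaced by any number in $[0,Q(x)]$. Indeed, if $\nabla^+h(x)\ge0$, both terms are nonnegative. Otherwise, the replacement does not decrease the expression.

Replacing $Q(x)$ by zero and using (S.2) gives $\rho^2\ell(x+1)-\ell(x)\ge0$. By induction, $\ell\ge0$ everywhere.

Let $B(x)=\sum_{z\le x}\pi(z)\rho^z$ and $M(x)=-N(x)/B(x)$. Then

$$
\ell(x)=B(x)\{\rho^{-x}h(x)-M(x)\}.
$$

For $x\ge1$, $M(x)$ is an average of $M(x-1)$ and $\rho^{-x}h(x)$ with positive weights. Hence $\ell(x)\ge0$ implies $M(x-1)\le M(x)$. Since $M(n)=0$, we conclude that $M$ is nondecreasing and $N\ge0$.

*Step 2: $h$ is balanced for $(\pi,\rho')$.* Fix $x<n$, and use primes for quantities computed at $\rho'$. We have $0\le P'\le P$ and $0\le Q'\le Q$. Therefore $\ell'(x)\ge\min\{\ell(x),N(x)\}\ge0$.

If $h(x+1)-\rho'h(x)\ge0$, then (S.3) gives $\mathcal L_{\pi,\rho'}h(x)\ge0$. If $\rho'h(x+1)-h(x)\ge0$, the reflected argument gives $\mathcal R_{\pi,\rho'}h(x)\ge0$, which is the same inequality.

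Suppose that both differences are negative. Adding them shows that $h(x)>h(x+1)$. Define $\mu_\pm=-\nabla^\pm h(x)/(\rho^2-1)$, so that

$$
\mu_\pm=\frac{1}{2(\rho+1)}\Big[\frac{\rho+1}{\rho-1}\{h(x)-h(x+1)\}\pm\{h(x)+h(x+1)\}\Big].
$$

Both factors decrease in $\rho$, and both are positive at $\rho'$. Thus $\mu_\pm\ge\mu'_\pm>0$. Balance at $\rho$ gives

$$
N(x)\ge Q(x)\mu_++P(x)\mu_-\ge Q'(x)\mu_+'+P'(x)\mu_-'.
$$

This says that $\mathcal L_{\pi,\rho'}h(x)\ge0$.

*Step 3: changing the measure.* By Step 2, we may assume that $\rho'=\rho$, with Step 1 applied at this value. The ratio $\nu/\pi$ is nonincreasing. Hence $\nu$ is a nonnegative combination of the truncations $\pi^k(z)=\pi(z)\mathbf 1\{z\le k\}$, and it suffices to treat each truncation.

First, $\langle\pi^k,h\rangle=-N(k)\le0$. Next, if $k\ge x$, truncation leaves $P(x)$ and $\ell(x)$ unchanged and does not increase $Q(x)$. Step 1 then gives $\mathcal L_{\pi^k,\rho}h(x)\ge0$. Finally, if $k\le x$, then (S.1) becomes

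$$
\mathcal L_{\pi^k,\rho}h(x)=B(k)\{\rho^{-x}\nabla^-h(x)-(\rho^2-1)M(k)\}.
$$

The expression in braces is nonnegative at $k=x$ by the preceding case. It is at least as large for $k<x$, because $M$ is nondecreasing. ∎

## S.2 Proofs of the Main Results

### S.2.1 Proof of Theorem 3.2

We construct the thresholds for strictly positive distributions, remove positivity by a limit, and then prove uniqueness.

*Step 1: positive distributions.* Let

$$
h_c(x)=\Pr\nolimits_x(A^*\ge c)-\Pr\nolimits_x(A\ge c),
$$

so that $h_0=h_{m+1}=0$. We choose the thresholds in the order in which the cuts are visited, making each $h_c$ balanced for $(\pi_c,e^{\epsilon_c})$. Later choices do not affect $h_c$.

Suppose that cut $c$ is next, and put $\rho=e^{\epsilon_c}$. Let $i<c<k$ be the nearest cuts already visited, counting $0$ and $m+1$ as visited. Each of $h_i$ and $h_k$ is either zero or balanced at a budget no larger than $\epsilon_c$. The reference distributions are ordered, so Lemma S.1 gives

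$$
\langle\pi_c,h_k\rangle\le0\le\langle\pi_c,h_i\rangle,\qquad \mathcal L_{\pi_c,\rho}h_k\ge0,\qquad \mathcal R_{\pi_c,\rho}h_i\ge0. \tag{S.5}
$$

Let $f(x)=\Pr_x(c\le A<k)$ and $g(x)=\Pr_x(i\le A<c)$. Define $f^*$ and $g^*$ in the same way for $A^*$. Then

$$
h_c=h_k+(f^*-f)=h_i+(g-g^*). \tag{S.6}
$$

If $u_c=\infty$, then $f^*=0$, and (S.5) gives $\langle\pi_c,h_c\rangle\le0$. If $u_c=-\infty$, then $g^*=0$, and $\langle\pi_c,h_c\rangle\ge0$. Since $W_{\epsilon_c}$ has a continuous distribution, we can choose $u_c$ so that $\langle\pi_c,h_c\rangle=0$.

The events defining $f$ and $g$ are determined by cuts with budgets at most $\epsilon_c$. Gradual privacy therefore gives

$$
\nabla^+f\le0,\qquad \nabla^-g\ge0 .
$$

Let $s$ be an integer nearest to $u_c$, with $s=u_c$ if the threshold is infinite. Given $\tilde x_{\epsilon_c}=y$, the joint distribution of $U$ and the earlier releases does not depend on $x$. Hence there are nonnegative coefficients $v_y,w_y$, free of $x$, with

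$$
f^*(x)=\sum_{y\ge s}v_y\,\rho^{-|x-y|},\qquad g^*(x)=\sum_{y\le s}w_y\,\rho^{-|x-y|}. \tag{S.7}
$$

It follows that $\nabla^+f^*(x)=0$ for $x<s$ and $\nabla^-g^*(x)=0$ for $x\ge s$.

For $x<s$, we thus have $\nabla^+(f^*-f)(z)\ge0$ at every $z\le x$. By (S.4), (S.5), and the first form of (S.6),

$$
\mathcal L_{\pi_c,\rho}h_c(x)\ge\mathcal L_{\pi_c,\rho}h_k(x)\ge0 .
$$

For $x\ge s$, we have $\nabla^-(g-g^*)(z)\ge0$ at every $z\ge x$. The second form of (S.6) gives

$$
\mathcal R_{\pi_c,\rho}h_c(x)\ge\mathcal R_{\pi_c,\rho}h_i(x)\ge0 .
$$

The two operators agree on $h_c$ because $\langle\pi_c,h_c\rangle=0$. Thus $h_c$ is balanced, which completes the induction. Lemma S.1 now gives (2) for positive $\nu$.

*Step 2: general distributions.* For $0<\eta<1$, let $\pi^\eta$ be the distribution proportional to $z\mapsto\sum_x\pi(x)\eta^{|x-z|}$. It is positive and tends to $\pi$ as $\eta\to0$.

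All $2\times2$ minors of the matrix $(\eta^{|x-z|})$ are nonnegative, by convexity of the absolute value. The Cauchy–Binet formula therefore shows that $\nu\preceq\pi$ implies $\nu^\eta\preceq\pi^\eta$.

Apply Step 1 to the $\pi_c^\eta$. Choose a sequence $\eta\to0$ along which the thresholds converge in $[-\infty,\infty]^m$. Report probabilities are continuous in the thresholds, because each $W_t$ has a continuous distribution. Passing to the limit in (2) for $\nu^\eta$ proves (2) for $\nu$.

*Step 3: uniqueness.* Taking $\nu=\pi_c$ gives $\Pr_{\pi_c}(A^*\ge c)=\Pr_{\pi_c}(A\ge c)$. Once the earlier cuts are fixed, the events $\{A^*\ge c\}$ are nested as $u_c$ varies. Two choices with equal probability thus differ by a null event. This event is null for every $x$, since the laws of the noise reduction process for different $x$ are mutually absolutely continuous. Induction over the cuts completes the proof. ∎

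### S.2.2 Proofs of Corollaries 3.3–3.5

Let $b_c(x)=L(x,c)-L(x,c-1)$. Summation by parts gives

$$
\mathbb E_xL(x,A^*)-\mathbb E_xL(x,A)=\sum_{c=1}^m b_c(x)h_c(x). \tag{S.8}
$$

For Corollary 3.3, let $\pi_c$ be the point mass at the smallest $x$ with $a(x)\ge c$, or at $n$ if there is none. These distributions increase with $c$. If $a(x)\ge c$, then $b_c(x)\le0$, and (2) gives $h_c(x)\ge0$. If $a(x)<c$, both signs are reversed. Every term in (S.8) is therefore nonpositive.

For Corollary 3.4, take $\pi_c=\pi$ for all $c$. Then $\langle\pi,h_c\rangle=0$, so the reports have the same distribution under $\pi$. Choose a constant $C$ with $b_c+C>0$. The distribution proportional to $\pi(b_c+C)$ lies below $\pi$ in the order $\preceq$. By (2),

$$
\langle\pi,b_ch_c\rangle=\langle\pi(b_c+C),h_c\rangle\le0 .
$$

Averaging (S.8) over $\pi$ proves the claim.

For Corollary 3.5, take $\pi_c=P_{\theta_0}$ and $\nu=P_\theta$. Rejection by $t_j$ is an upper set in the order (1), and acceptance by $t_j$ is a lower set. Hence (2) gives the inequalities. By uniqueness, the same $A^*$ works for every protocol in the class. ∎

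### S.2.3 Proof of Theorem 4.1

Take a shortest path from a dataset $D$ to a dataset with the opposite confidential decision. Along this path, $\Delta$ runs through consecutive integers, including 0 and 1. Label its datasets $D_z$ so that $\Delta(D_z)=z$. Restricted to this path, any decision protocol is a gradually private protocol for the integer $z$.

*Part (a).* Apply Theorem 3.2 on the path, with every $\pi_c$ equal to the point mass at $z=0$. The resulting threshold protocol has the required domination at $D$. It is determined by the report distribution at $D_0$. That distribution is the same for every borderline dataset, so one fragility protocol works for all $D$.

*Part (b).* Let $\xi_j=W_{t_j}-\Delta(D)$. The vector $(\xi_j)$ is symmetric about zero, and its law does not depend on $D$. Choose $u_j$ successively so that

$$
\Pr(\xi_j>u_j,\ \xi_i\le u_i\text{ for all }i<j)=\delta_j .
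$$

Then $\Pr(\xi_j>u_j)\le\delta_1+\dots+\delta_j\le1/2$, so $u_j\ge0$. At stage $j$, let $A^*$ reject if $W_{t_j}>u_j$. Failing that, let it accept if $W_{t_j}\le1-u_j$, and otherwise continue.

When $\Delta=z$, let $a_j^*(z)$ be the probability that the upper boundary is first crossed at stage $j$, ignoring the lower boundary. Put $G_j^*=\sum_{i\le j}a_i^*$. Let $s_j\ge0$ be an integer nearest to $u_j$. The representation (S.7) gives

$$
\begin{aligned}
a_j^*(z)&=\delta_je^{t_jz} &&(z\le s_j),\\
1-G_j^*(z)&=\{1-G_j^*(s_j)\}e^{-t_j(z-s_j)} &&(z\ge s_j).
\end{aligned}
$$

For $z\le0$, a wrong rejection at stage $j$ has probability at most $a_j^*(z)\le\delta_j$. Symmetry gives the same bound for a wrong acceptance. Hence $A^*\in\mathcal C$.

Now let $A\in\mathcal C$ and $D\in S$. The case $D\notin S$ is symmetric. Let $G_j(z)$ be the probability that $A$ rejects by $t_j$ at $D_z$. We show by induction on $j$, starting from $G_0=G_0^*=0$, that $G_j(z)\le G_j^*(z)$ for $0\le z\le d(D)$.

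For $z\le s_j$, privacy and the error bound at $D_0$ give

$$
G_j(z)-G_{j-1}(z)\le\delta_je^{t_jz}=a_j^*(z).
$$

For $z>s_j$, privacy of the event of not rejecting by $t_j$ gives

$$
1-G_j(z)\ge\{1-G_j(s_j)\}e^{-t_j(z-s_j)}\ge1-G_j^*(z).
$$

This completes the induction. Finally, $A^*$ has decided by the time the upper boundary is crossed. It therefore decides by $t_j$ with probability at least $G_j^*(d(D))\ge G_j(d(D))$. ∎

### S.2.4 Proof of Theorem 4.2

Write $\beta(d)=\varphi(d)/d$ and $w(d)=\min\{1,\beta(d)\}e^{-\varphi(d)}$, so that $I=\sum_dw(d)$. By assumption, $\beta(d)\sqrt d$ is nonincreasing. In particular, $\beta$ is strictly decreasing.

*Upper bound.* Set $d_1=\bar d$ and $d_{j+1}=d_j-\lceil1/\beta(d_j)\rceil$. Since $1/\beta(d)\le d$, this sequence reaches exactly zero, where we stop. Use the budgets $t_j=\beta(d_j)$, and apply noise reduction to $\Delta$.

At stage $j$, reject if the noisy value is at least $d_{j+1}+1$, and accept if it is at most $-d_{j+1}$. The last stage always decides.

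Suppose that $d_{j+1}<d(D)\le d_j$. With probability at least $1/2$, the noise at stage $j$ is zero or points away from the decision boundary. The protocol has then stopped by $t_j\le\beta(d(D))$. Thus it meets the rate $\varphi$.

A wrong decision at stage $j$ requires noise of size at least $d_{j+1}+1>d_j-1/t_j$ in a specified direction. This has probability at most $e^{1-\varphi(d_j)}$. On the other hand, monotonicity of $\beta$ and $\varphi$ gives

$$
\sum_{d_{j+1}<d\le d_j}w(d)\ge\lceil1/t_j\rceil\min\{1,t_j\}\,e^{-\varphi(d_j)}\ge e^{-\varphi(d_j)} .
$$

Summing over $j$ bounds the error probability by $eI$.

*Lower bound.* Consider a protocol that meets the rate $\varphi$ and has worst-case error probability $\delta$. We may assume that $\delta\le1/4$, since the claimed bound is below $1/11$. By symmetry, we may also assume that a dataset of fragility $\bar d$ lies in $S$. Take the path $D_0,\dots,D_{\bar d}$ of Section S.2.3.

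Let $a_j$ be the probability of rejecting at $t_j$ under $D_0$. Then $\sum_ja_j\le\delta$. At $D_d$, the protocol rejects by budget $\beta(d)$ with probability at least $1/2-\delta\ge1/4$. Privacy therefore gives

$$
\frac14\le\sum_{j:\,t_j\le\beta(d)}a_je^{t_jd}.
$$

Multiplying by $w(d)$ and summing over $d$, we obtain

$$
\frac I4\le\delta\,\sup_{t>0}\ \sum_{d:\,\beta(d)\ge t}w(d)e^{td}. \tag{S.9}
$$

Fix $t$ for which the sum is nonempty. Let $k\le\bar d$ be its largest index, and put $s=\beta(k)\ge t$. We cover the indices by three ranges.

First, the terms with $d\le1/t$ contribute at most $eI$.

Second, suppose that $1/t<d\le k/4$. Then $\beta(d)\ge2t$, so $td\le\varphi(d)/2$. Also, $\beta(d)\le t\varphi(d)$. Hence

$$
w(d)e^{td}\le t\varphi(d)e^{-\varphi(d)/2}\le2te^{-\varphi(d)/4}\le2te^{-td/2}.
$$

These terms sum to at most $2t/(e^{t/2}-1)\le4$.

Third, suppose that $k/4<d\le k$. Then $\beta(d)\le4s$, and

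$$
\varphi(d)-td\ge s(\sqrt{dk}-d)\ge s(k-d)/3 .
$$

These terms sum to at most

$$
\frac{\min\{1,4s\}}{1-e^{-s/3}}\le\min\{1,4s\}\Big(1+\frac3s\Big)\le13 .
$$

Substituting in (S.9) gives $I/4\le\delta(17+eI)$. Since $4e<11$, the lower bound follows. ∎

### S.2.5 Proof of Corollary 4.3

*Part (a).* The assumptions give $\Lambda>3$ and $\log\bar d=\delta e^\Lambda$. For constant $\varphi$,

$$
I\le\varphi e^{-\varphi}(1+\log\bar d)\le2\delta\varphi e^{\Lambda-\varphi}.
$$

At $\varphi=\Lambda+\log\Lambda+4$, this gives $eI\le\delta$, which proves the upper bound.

Conversely, suppose that $\delta^*(\varphi)\le\delta$. Since $\delta\le1/22$, Theorem 4.2 gives $I\le136\delta$. The lower bound is immediate if $\varphi>2\Lambda$. Otherwise $\varphi\le\sqrt{\bar d}$, and

$$
\sum_{d\le\bar d}\min\{1,\varphi/d\}\ge\sum_{d\le\bar d}\frac{\varphi}{\varphi+d-1}\ge\varphi\log(1+\bar d/\varphi)\ge\frac\varphi2\log\bar d .
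$$

Therefore $\varphi\ge\Lambda+\log\varphi-\log272$. In particular, $\varphi\ge\max\{1,\Lambda-6\}\ge\Lambda/7$. Substituting this into $\log\varphi$ gives $\varphi\ge\Lambda+\log\Lambda-8$.

*Part (b).* We have $0\le d\varphi'(d)\le1+p\le\varphi(d)/2$, so $\varphi$ satisfies the conditions of Theorem 4.2. For large $d$, the summand $w(d)$ is of order

$$
\frac{1}{d\,\log d\,(\log\log d)^{p-1}} .
$$

The infinite series converges exactly when $p>2$. In that case, it tends to zero as $C\to\infty$ by dominated convergence, since each summand decreases to zero in $C$. If $p\le2$, then $I\to\infty$ as $\bar d\to\infty$. Both claims follow from Theorem 4.2. ∎

### S.2.6 Proof of Theorem 4.4

We turn $A$ into a protocol $\bar A$ for a count. Given $x$, draw fair-coin assignments and an independent uniformly random set of $x$ units. Set $Y_i^{\rm obs}=Z_i$ on this set and $Y_i^{\rm obs}=1-Z_i$ elsewhere. Then run $A$.

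The constructions for $x$ and $x+1$ can be coupled to share their assignments and differ in one outcome. Averaging the privacy inequalities over this coupling shows that $\bar A$ is gradually private.

If $x\sim\mathrm{Binomial}(n,(1+\tau)/2)$, the constructed data follow the alternative with $p_1=(1+\tau)/2$ and $p_0=(1-\tau)/2$. At $\tau=0$, the outcomes are independent of the assignments, so this law is a mixture of sharp nulls. Hence $\bar A$ rejects by $t_j$ with probability at most $\alpha_j$ when $\tau=0$.

Apply Corollary 3.5 to the binomial family with $\theta_0=1/2$, and let $A^*$ be the threshold protocol matching $\bar A$ there. Under every sharp null, $x\sim\mathrm{Binomial}(n,1/2)$. Thus $A^*$ has the required Type I error bounds.

Under every alternative with $p_1-p_0=\tau$, we have $x\sim\mathrm{Binomial}(n,(1+\tau)/2)$. The probability that $A^*$ rejects by $t_j$ is therefore the same at all of these alternatives. By Corollary 3.5, it is at least the corresponding probability for $A$ at $p_1=(1+\tau)/2$, $p_0=(1-\tau)/2$. That probability is at least the infimum for $A$. ∎
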